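# Near-Optimal End-to-End Regret for Workflow Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regret of workflow search, in which an outer Gaussian process (GP) bandit selects task decompositions and an inner learner trains a policy for each. The bound of Jiang et al. (2026) has two terms that are linear in the number of rounds $T$. One comes from scoring a run by its best checkpoint, and the other from stopping training early. We give a multilevel algorithm with the same episode budget per round. With a GP prior on the fixed-budget value, it removes the selection term for every kernel. With the prior on the optimal value and an inner convergence rate $m^{-1/2}$, it removes both terms and has regret $\tilde O(\sqrt{\gamma_T}\,T^{3/4})$, where $\gamma_T$ is the information gain. More generally, we determine the minimax regret up to logarithms for every inner convergence rate. Training and evaluation errors may depend arbitrarily on the sampled objective. We also show that the earlier bound fails for general kernels.

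**Keywords:** Workflow Search, Gaussian Process Bandits, Multilevel Monte Carlo.

## 1. Introduction

The value of a workflow can be measured only by training a policy that follows it. This measurement is biased in two ways. A finite run falls short of the best policy, and the highest empirical score among its checkpoints overstates what the run achieved. Repeating the measurement reduces neither bias.

Jiang et al. (2026) introduced this problem and the algorithm GP-UCB-WS. Each round trains on one workflow for $M$ updates of $K$ episodes. Their main theorem (Theorem 2) asserts that

$$\sum_{t=1}^T\big(f(w^\star)-f(w_t)\big)\le\sqrt{\frac{8T\beta_T\gamma_T}{\log(1+R^{-2})}}+2T\Delta_M+2TB_{M,K,\delta}.\tag{1}$$

Here $f(w)$ is the optimal value under workflow $w$, $R$ is the noise level, and $\beta_T$ is logarithmic. The training gap is $\Delta_M$ and the selection bias is $B_{M,K,\delta}$. The bound is linear in $T$. Its proof also uses the claim that GP regression weights have $\ell_1$ norm at most one, which is false in general.

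We let the outer loop spend rounds on longer runs and on re-evaluating stored checkpoints. All such rounds count toward the regret. Our algorithm, multilevel workflow search (ML-WS), corrects many cheap measurements with a few accurate ones and shares the corrections across workflows through the kernel.

We make the following contributions:

- **Selection bias.** Under the hypotheses used for (1), ML-WS has regret $\tilde O(\sqrt{T\gamma_T})+T\Delta_M$ (Theorem 1).
- **Training gap.** With the prior on $f$ and the PPO rate used by Jiang et al., both linear terms are replaced by $\tilde O\big(\sqrt{\gamma_T\Delta_MB_{M,K,\delta}}\,T^{3/4}\big)$. The general bound covers every inner rate (Theorem 2).
- **Optimality.** For every inner rate, a lower bound under a GP prior matches Theorem 2 up to logarithms (Theorem 3(a)).
- **Correction.** No algorithm that sees only best-checkpoint scores satisfies (1) for all kernels (Theorem 3(b)).

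## 2. Related Work

**Bandits with bounded bias.** For objectives in a reproducing kernel Hilbert space, Bogunovic and Krause (2021) and Camilleri et al. (2021) pay order $\varepsilon T\sqrt{\gamma_T}$ for a bias of size $\varepsilon$. Nearly orthogonal features make this amplification necessary (Du et al., 2020; Lattimore et al., 2020), and our lower bounds adapt that idea to a Gaussian prior. Maran and Szepesvári (2026) obtain $\tilde O(\sqrt{T\gamma_T}+\varepsilon T)$ under eigendecay and eigenfunction conditions on subdomains. All of these bounds remain linear in $T$.

**Multi-fidelity and multilevel methods.** Kandasamy et al. (2016) and Fiegel et al. (2020) optimize functions whose evaluation bias can be reduced at a cost. A recent bilevel method puts inner accuracy guarantees into its confidence bounds (arXiv:2612.15004). Our telescoping estimators are instances of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). This technique has been applied to expected maxima (Giles and Goda, 2019) and to weighted least squares (Haji-Ali et al., 2020). We take robustly aggregated importance weights from Camilleri et al. (2021). Elimination with maximum-variance designs follows Bogunovic and Krause (2021) and Li and Scarlett (2022).

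**Gaussian priors and near-optimal sets.** The Bayesian confidence bounds of Srinivas et al. (2010) use an exact Gaussian likelihood. That argument is unavailable when the error law depends on the objective. We replace it by covering near-optimal sets with a small family fixed in advance. Related results control the radius of near-optimal sets (Ota, 2026) and their cardinality (arXiv:2612.44832). The latter also uses Gaussian shifts.

Our contribution beyond these works is the end-to-end rate when the inner learner guarantees only that *some* checkpoint is good, for arbitrary kernels and objective-dependent errors.

## 3. Problem Formulation

Let $\mathcal W$ be a finite set of at least two workflows, and let $k$ be a positive semidefinite kernel with $k(w,w)\le1$. Write $f(w)$ for the optimal return among policies that follow $w$.

A *round* consists of at most $MK$ episodes on one workflow $w_t$. A training run of length $m=aM$, for an integer $a\ge1$, takes $a$ rounds. It stores $m$ checkpoints with expected returns $\mu_1,\dots,\mu_m\le f(w)$. An episode of checkpoint $i$ returns $\mu_i$ plus a centered $V$-sub-Gaussian error, where $V>0$. The outer loop observes only returns.

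The *environment* $\mathcal E$ specifies $f$ and all these laws. Given $\mathcal E$, runs are independent. Given a run, its evaluation episodes are independent. For a run of length $m$, define

$$g_m(w)=\mathbb E\big[\max_{i\le m}\mu_i\,\big|\,\mathcal E\big].$$

Let $\sigma_{\rm train}^2$ bound the conditional variance of this maximum when $m=M$.

The target $u$ is either $g_M$ or $f$, and $u\sim\mathcal{GP}(0,k)$. The rest of $\mathcal E$ may depend on $u$ in any way. We write

$$\operatorname{gap}(w)=\max_{x}u(x)-u(w),\qquad \operatorname{Reg}_T(u)=\sum_{t=1}^T\operatorname{gap}(w_t).$$

Jiang et al. put the prior on $g_M$ and bound returns by $V$ almost surely. A nonzero Gaussian prior is unbounded, so we retain the sub-Gaussian consequence of their assumption, which is what their proof uses.

Fix $T\ge2$ and $\delta\in(0,1/2]$, and put

$$\ell=\log\frac{4T}{\delta},\qquad\beta=\log\frac{4|\mathcal W|T}{\delta},\qquad B=V\sqrt{\frac{2\log(2eM)}{K}}.$$

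Then $\beta\ge\ell\ge\log16$, and $B$ is at most the term $B_{M,K,\delta}$ in (1). For the algorithm's noise scale $S\ge1$, let

$$\gamma_T(S)=\max_{w_1,\dots,w_T}\tfrac12\log\det\big(I+S^{-2}[k(w_i,w_j)]_{i,j}\big),\qquad\Gamma=\max\{1,\gamma_T(S)\}.$$

The information gain is nonincreasing in $S$, and it is at most $\frac d2\log(1+T)$ for a kernel of rank $d$. The symbols $c$, $C$ and $\lesssim$ involve only absolute constants.

## 4. Methodology

ML-WS combines inner probes of adjustable accuracy, a fixed dictionary of designs, and a multilevel regression estimator.

### 4.1. Inner Loop: Probes of Prescribed Accuracy

An *$(S,\rho_{\min})$-probe* for $u$ takes a workflow $w$ and an accuracy $\rho\ge\max\{\rho_{\min},S/\sqrt T\}$. Using fresh runs on $w$, it returns $Y$ with $\mathbb E[(Y-u(w))^2\mid\mathcal E]\le\rho^2$. It uses at most

$$\operatorname{cost}(\rho)=C\ell^2(1+S^2/\rho^2)\tag{2}$$

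rounds. Lemmas 1 and 2 construct such probes. Given a probe, set

$$D=3\Gamma,\qquad H=\sqrt{2\beta},\qquad\epsilon_j=2^{-j}H,\qquad\epsilon_*=\beta\ell^3S\sqrt{\Gamma/T}+16\rho_{\min}\sqrt D.$$

### 4.2. A Dictionary of Designs

Choose vectors $\phi(w)\in\mathbb R^{|\mathcal W|}$ with $k(w,x)=\phi(w)^\top\phi(x)$. For a nonempty $A\subseteq\mathcal W$, successively select $T$ points of $A$, each maximizing the GP posterior variance under noise variance $S^2$. This computation uses no episodes. Let $\lambda_A$ be the empirical distribution of these points, and write $\lambda_A[v]=\sum_w\lambda_A(w)v(w)$. With $\tau=S^2/T$, define

$$G_A=\lambda_A[\phi\phi^\top]+\tau I,\qquad\alpha_x(w)=\phi(x)^\top G_A^{-1}\phi(w),\qquad\Pi_Av(x)=\lambda_A[\alpha_xv].$$

For fixed $A$, the prior makes $\Pi_Au$ close to $u$ on $A$. A set chosen from the data may be correlated with $u$, which invalidates this calculation. We therefore use only sets from the deterministic dictionary $\mathcal D$ of Lemma 4.

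### 4.3. Outer Loop: Multilevel Regression

The routine $\mathrm{Estimate}(A,\hat u,h,\epsilon,U)$ receives an estimate $\hat u$ of accuracy $h$, a target accuracy $\epsilon\le h/2$, and positive upper bounds $U$ on the gaps. Let $\rho_i=2^{-i}h$, and let $L$ be the first index with $\rho_L\le\epsilon/(8\sqrt D)$. Put

$$n_i=\lceil512LD\rho_i^2/\epsilon^2\rceil,\qquad1\le i\le L.$$

A *plan* consists of independent draws $w_{i,s}\sim\lambda_A$ for $i\le L$ and $s\le n_i$. Its *price* is $\sum_{i,s}2\operatorname{cost}(\rho_i)U(w_{i,s})$. Before running any episodes, redraw the plan until its price is at most twice the mean price.

At each $w_{i,s}$, obtain probes $Y_{i,s}$ and $Y'_{i,s}$ of accuracies $\rho_i$ and $\rho_{i-1}$. For $i=1$, use $Y'_{1,s}=\hat u(w_{1,s})$ instead. Form

$$Z(x)=\Pi_A\hat u(x)+\sum_{i=1}^L\frac1{n_i}\sum_{s=1}^{n_i}\alpha_x(w_{i,s})\big(Y_{i,s}-Y'_{i,s}\big).\tag{3}$$

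The routine returns the pointwise median on $A$ of $2\lceil4\beta\rceil+1$ independent copies of $Z$, each with its own plan.

### 4.4. ML-WS Algorithm

**Algorithm 1: ML-WS** (halted after $T$ rounds)

1. Initialize $\mathcal A_0=\mathcal W$, $\hat u=0$ and $U\equiv5H$.
2. For $j=1,2,\dots$, while $\epsilon_j\ge\epsilon_*$:
   - If $\epsilon_{j-1}>1$, take $A=\mathcal W$. Otherwise choose $A\in\mathcal D$ containing $\mathcal A_{j-1}$ to minimize $\lambda_A[U]$.
   - Replace $\hat u$ on $A$ by $\mathrm{Estimate}(A,\hat u,\max\{1,\epsilon_{j-1}\},\epsilon_j,U)$.
   - Set $\mathcal A_j=\{w\in\mathcal A_{j-1}:\hat u(w)\ge\max_{\mathcal A_{j-1}}\hat u-3\epsilon_j\}$.
   - Set $U=5\epsilon_j$ on $\mathcal A_j$.
3. Spend the remaining rounds on any workflow in the last active set.

## 5. Convergence Analysis

**High-level proof sketch.** (i) Re-evaluating checkpoints gives probes of cost about $\rho^{-2}$. (ii) Every near-optimal set lies in a dictionary set whose design is cheap to sample. (iii) A union bound over the dictionary controls the regression error without a likelihood. (iv) The telescoping sum (3) needs few expensive probes. (v) For the lower bounds, we hide the best workflow behind a small perturbation of all the others.

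**Scope of the assumptions.** The algorithm knows $k$, $T$, the noise bounds and the inner accuracy bounds. The dictionary is large, and we make no claim of computational efficiency. The square-root term has more logarithmic factors than that of (1), including $\log|\mathcal W|$ in place of its square root. The lower bounds concern inner learners satisfying the stated guarantees, rather than a specific implementation of PPO.

Appendix A contains all proofs.

### 5.1. Key lemmas

**Lemma 1 (Probing the fixed-budget value).** *There is an $(S,0)$-probe for $g_M$ with $S^2=1+\sigma_{\rm train}^2+B^2$.*

**Lemma 2 (Probing the optimal value).** *Suppose that a known nonincreasing sequence satisfies*

$$0\le f(w)-g_{iM}(w)\le\Delta_{iM}\qquad\text{for all }w\text{ and }i\ge1.\tag{4}$$

*For each integer $1\le a\le T$, there is an $(S_a,2\Delta_{aM})$-probe for $f$, where*

$$S_a^2=1+aB^2+\max_{i\le a}i\Delta_{iM}^2.$$

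*If each run of length $iM$ also names a checkpoint whose expected shortfall from $f(w)$ is at most $\Delta_M/\sqrt i$, there is an $(S,0)$-probe with $S^2=1+B^2+\Delta_M^2$.*

**Lemma 3 (A fixed design).** *For fixed $A$ and $x\in A$, we have $\lambda_A[\alpha_x^2]\le D$. Moreover, $u(x)-\Pi_Au(x)$ is centered Gaussian with variance at most $\tau D$.*

**Lemma 4 (Dictionary).** *There is a family $\mathcal D$ of nonempty sets, containing $\mathcal W$ and determined by $k,S,T,\delta$, for which the following hold together with probability at least $1-3\delta/4$:*

1. *$\|u\|_\infty\le H$.*
2. *$|u(x)-\Pi_Au(x)|\le\epsilon_*/2$ for all $A\in\mathcal D$ and $x\in A$.*
3. *For each $0\le j<T$, some $A\in\mathcal D$ contains $\{w:\operatorname{gap}(w)\le5\epsilon_j\}$ and has $\lambda_A[\operatorname{gap}]\le C\beta\ell^2\epsilon_j$.*

**Lemma 5 (Accuracy and cost of one phase).** *Condition on $\mathcal E$ and the past. Suppose that $\epsilon\ge\epsilon_*$, $2\epsilon\le h\le H$ and $\|\hat u-u\|_\infty\le h$. With probability at least $1-\delta/(4T)$, the output of* Estimate *is within $\epsilon/2$ of $\Pi_Au$ throughout $A$. If $\operatorname{gap}\le U$, the routine incurs regret at most*

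$$C\beta\ell^3\Gamma\,\frac{h^2+\ell S^2}{\epsilon^2}\,\lambda_A[U].$$

**Lemma 6 (Regret from a probe).** *With an $(S,\rho_{\min})$-probe for $u$, ML-WS has $\operatorname{Reg}_T(u)\le CT\epsilon_*$ with probability at least $1-\delta$.*

**Lemma 7 (Hiding the best workflow).** *Let $d\ge C\log T$ be an integer and $0<\eta\le d^{-1/2}$. There are a set with $|\mathcal W|\le T^C$, a kernel of rank at most $d$ with $k(w,w)\le1$, and random functions $u\sim\mathcal{GP}(0,k)$ and $\tilde u$ with the following properties. Let $w^\star$ maximize $u$.*

1. *$0\le u(w)-\tilde u(w)\le\eta$ for every $w\ne w^\star$.*
2. *Let $\mathcal X$ be any set of at most $T$ workflows generated from $\tilde u$ and independent randomness. With probability at least $5/8$, we have $w^\star\notin\mathcal X$ and every other workflow has gap at least $c\eta\sqrt d/\log^{3/2}T$.*

### 5.2. Main theorems

**Theorem 1 (Regret without selection bias).** *Let $g_M\sim\mathcal{GP}(0,k)$ and $S^2=1+\sigma_{\rm train}^2+B^2$. With probability at least $1-\delta$, ML-WS satisfies*

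$$\operatorname{Reg}_T(g_M)\le C\beta\ell^3S\sqrt{T\Gamma}.$$

*If $0\le f-g_M\le\Delta_M$, then on the same event*

$$\operatorname{Reg}_T(f)\le C\beta\ell^3S\sqrt{T\Gamma}+T\Delta_M.$$

**Sketch.** Apply Lemma 6 to the probe of Lemma 1.

The term $T\Delta_M$ cannot be removed if the prior constrains only $g_M$. For example, let $k=0$, let all returns vanish, and let $f$ equal $\Delta_M$ at one uniformly random workflow among $2T$ and zero elsewhere. The next theorem therefore puts the prior on $f$.

**Theorem 2 (End-to-end regret for every inner rate).** *Let $f\sim\mathcal{GP}(0,k)$ and assume (4). For any chosen integer $1\le a\le T$, with probability at least $1-\delta$, ML-WS satisfies*

$$\operatorname{Reg}_T(f)\le C\sqrt\Gamma\,\big(\beta\ell^3S_a\sqrt T+T\Delta_{aM}\big).\tag{5}$$

*For the rate $\Delta_m=C_{\rm ppo}/\sqrt m$ used by Jiang et al., a suitable $a$ gives*

$$\operatorname{Reg}_T(f)\le C\beta\ell^3(1+B+\Delta_M)\sqrt{T\Gamma}+C\sqrt{\beta\ell^3B\Delta_M\Gamma}\;T^{3/4}.\tag{6}$$

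**Sketch.** Apply Lemma 6 to the probe of Lemma 2. Longer runs reduce the training gap but leave more checkpoints to compare, and the choice of $a$ balances these costs.

**Theorem 3 (Lower bounds).** *Let $d\ge C\log T$ be an integer. In each case below there is an instance with $|\mathcal W|\le T^C$ and kernel rank at most $d$.*

*(a) Fix any nonnegative nonincreasing sequence $(\Delta_{aM})_{a\ge1}$, and put*

$$\varrho_T=\min_{a\ge1}\Big\{\Delta_{aM}+V\sqrt{a/(KT)}\Big\}.$$

*The instance has $f\sim\mathcal{GP}(0,k)$ and satisfies (4). Every algorithm has, with probability at least $1/2$,*

$$\operatorname{Reg}_T(f)\ge cT\min\{1,\sqrt d\,\varrho_T\}/\log^{3/2}T.$$

*(b) Let $M\ge2$. Call an algorithm score-only if each round starts a run of length $M$ and reveals only the largest of its $M$ batch means, as in GP-UCB-WS. The instance has $g_M\sim\mathcal{GP}(0,k)$, $(V/2)$-sub-Gaussian training randomness, and $f-g_M\equiv V\sqrt{\log(8MT)/(2K)}$. Every score-only algorithm has, with probability at least $1/2$,*

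$$\operatorname{Reg}_T(f)=\operatorname{Reg}_T(g_M)\ge cT\min\{1,V\sqrt{d/K}\}/\log^{3/2}T.$$

**Sketch.** Away from $w^\star$, we make the feedback imitate $\tilde u$ from Lemma 7. In (a), the difference is confined to one random checkpoint per run. In (b), selection bias cancels it.

## 6. Examples

**Minimax rates.** Fix $V,K,M$ and the sequence in (4). Consider kernels of rank at most $d\ge C\log T$ on at most $T^C$ workflows, at a fixed confidence level $\delta<1/2$. Then the minimax regret is

$$\tilde\Theta\big(T\min\{1,\sqrt d\,\varrho_T\}\big).$$

The lower bound is Theorem 3(a). For the upper bound, use (5) with $S_a\le\sqrt a(1+B+\Delta_M)$, together with the trivial bound $2HT$. The trivial bound also covers a minimizer $a>T$, since then $\varrho_T\ge V/\sqrt K$.

*Table 1: Minimax end-to-end regret, up to logarithms and capped at $T$.*

| Best-checkpoint guarantee $\Delta_m$ | Regret |
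|---|---|
| $m^{-p}$, $p>0$ | $\sqrt d\,T^{(p+1)/(2p+1)}$ |
| $m^{-1/2}$ (PPO) | $\sqrt d\,T^{3/4}$ |
| Exponential decay | $\sqrt{dT}$ |

**The PPO rate.** Here $\varrho_T\ge2\sqrt{\Delta_MV}\,(KT)^{-1/4}$. Thus the second term of (6) also has the right dependence on $\Delta_M$, $V$ and $K$. By comparison, retuning (1) with budgets $aM$ and $nK$ gives order $\sqrt{anT}+T/\sqrt a+T/\sqrt n$, whose minimum is of order $T^{5/6}$.

The exponent $3/4$ is the cost of finding the good checkpoint. If the learner names it, Lemmas 2 and 6 give regret $\tilde O(\sqrt{T\Gamma})$.

**Failure of (1).** In Theorem 3(b), take $V=1$, $M=2$ and $K=d=\lceil\sqrt T\rceil$. With $\delta=1/4$, the right side of (1) is $O(T^{3/4}\log T)$. Yet GP-UCB-WS has regret at least $cT/\log^{3/2}T$ with probability at least $1/2$. With probability tending to one, all returns in this instance lie in $[-1,1]$.

## 7. Conclusion

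Re-evaluating checkpoints removes the linear selection term from workflow search. With a prior on the optimal values, varying the training length also removes the linear training term. The resulting rate is minimax optimal up to logarithms for every inner accuracy guarantee. An efficient dictionary and the sharp power of $\log|\mathcal W|$ remain open.

## Appendix A. Proofs for Section 5

We use two classical results.

- **Prékopa (1973).** If $X$ is a linear function of a vector with log-concave density, then $y\mapsto\Pr(X\ge y)$ is log-concave.
- **Slepian (1962).** Let $X,Y$ be centered Gaussian vectors with equal coordinate variances and $\operatorname{Cov}(X)\le\operatorname{Cov}(Y)$ entrywise. Then $\max_iX_i$ stochastically dominates $\max_iY_i$.

Also, any $m$ centered $s$-sub-Gaussian variables $\zeta_i$ satisfy

$$\mathbb E\max_i\zeta_i^2\le\int_0^\infty\min\{1,2me^{-y/(2s^2)}\}\,dy=2s^2\log(2em).\tag{7}$$

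### Proof of Lemma 1

Condition on $\mathcal E$. Given a run of length $M$, evaluate each checkpoint on $2^iK$ fresh episodes, and let $X_i$ be the largest sample mean. This takes $2^i$ rounds. By (7),

$$\mathbb E\big(X_i-\max_m\mu_m\big)^2\le B^22^{-i}.$$

Put $F_0=X_0$ and $F_i=X_i-X_{i-1}$, with both terms computed from the same run. Then $\operatorname{Var}F_0\le(\sigma_{\rm train}+B)^2$, and $\mathbb EF_i^2\le(1+\sqrt2)^2B^22^{-i}$ for $i\ge1$. Hence $\operatorname{Var}F_i\le6S^22^{-i}$ for all $i$.

Let $I\ge0$ be minimal with $B^22^{-I}\le\rho^2/2$. For each $i\le I$, average $\lceil12(I+1)S^22^{-i}/\rho^2\rceil$ independent copies of $F_i$. Let $Y$ be the sum of these averages. Its variance is at most $\rho^2/2$. Its mean is $\mathbb EX_I$, so its squared bias for $g_M(w)$ is at most $\rho^2/2$.

A copy of $F_i$ takes at most $3\cdot2^i$ rounds, including training. The total is at most $36(I+1)^2S^2/\rho^2+6\cdot2^I$. Since $2^I\le\max\{1,4B^2/\rho^2\}\le4T$, this gives (2). ∎

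### Proof of Lemma 2

Condition on $\mathcal E$, and let $i$ be the first index with $\Delta_{iM}\le\rho/2$. Then $i\le a$. If $i\ge2$, minimality gives $(i-1)\rho^2/4\le(i-1)\Delta_{(i-1)M}^2\le S_a^2$. Thus $i\le1+4S_a^2/\rho^2$ in all cases.

Make two independent runs of length $iM$. Let $E_1,E_2\ge0$ be the shortfalls of their best checkpoints from $f(w)$. The best checkpoint overall has shortfall $\min(E_1,E_2)$, and

$$\mathbb E\min(E_1,E_2)^2\le\mathbb E[E_1E_2]\le\Delta_{iM}^2\le\rho^2/4.$$

Evaluate all $2iM$ checkpoints on $nK$ episodes each, where $n=\lceil4B^2\log(2ei)/\rho^2\rceil$. Return the largest sample mean. By (7), its mean squared distance from the best checkpoint value is at most

$$\frac{2V^2\log(4eiM)}{nK}\le\frac{B^2\log(2ei)}n\le\frac{\rho^2}4.$$

The triangle inequality in $L^2$ gives accuracy $\rho$. The number of rounds is $2i(1+n)\le4i+8aB^2\log(2eT)/\rho^2$, which satisfies (2).

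For named checkpoints, take $i=\max\{1,\lceil4\Delta_M^2/\rho^2\rceil\}$. Evaluate only the two named checkpoints, with $n=\lceil8B^2/\rho^2\rceil$. Both mean squared errors are again at most $\rho^2/4$, and the cost is at most $2i+2n$. ∎

### Proof of Lemma 3

Let $\sigma_t^2$ be the posterior variance after $t$ design points, and put $s^2=\max_{x\in A}\sigma_T^2(x)\le1$. Greedy selection and monotonicity give $\sigma_{t-1}^2(w_t)\ge s^2$. The chain rule for the log determinant yields

$$\Gamma\ge\frac12\sum_{t=1}^T\log\big(1+\sigma_{t-1}^2(w_t)/S^2\big)\ge\frac{\log2}{2}\,\frac{s^2}{\tau}.$$

Since $\sigma_T^2(x)=\tau\phi(x)^\top G_A^{-1}\phi(x)$, we obtain $\phi(x)^\top G_A^{-1}\phi(x)\le D$ on $A$. Therefore

$$\lambda_A[\alpha_x^2]=\phi(x)^\top G_A^{-1}(G_A-\tau I)G_A^{-1}\phi(x)\le D.$$

Represent $u(w)=\phi(w)^\top\theta$ with $\theta$ standard Gaussian. Then $u(x)-\Pi_Au(x)=\tau\phi(x)^\top G_A^{-1}\theta$. Its variance is at most $\tau D$, because $\tau G_A^{-2}\preceq G_A^{-1}$. ∎

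### Proof of Lemma 4

Set

$$q=\lceil\log_2(16/\delta)\rceil,\qquad b=\log\big(48T|\mathcal W|^{q+1}/\delta\big).$$

Then $q+1\le3\ell$ and $4\le b\le3\beta\ell$.

Write $u=\phi^\top\theta$, and add a coordinate to form $\xi=(\xi_0,\theta)$. Let $\mathcal N$ be the standard Gaussian law of $\xi$, and let $\mathbb P$ be this law conditioned on $\xi_0\ge\sqrt b$. The conditioning leaves the law of $u$ unchanged. Mills' inequality gives $\mathcal N(\xi_0\ge\sqrt b)\ge e^{-b}$ for $b\ge4$.

**Step 1: A tree of cells.** Order $\mathcal W$. At depth one, partition $\{\xi_0\ge\sqrt b\}$ according to the first maximizer of $u$. On each cell, every $\operatorname{gap}(w)$ is a nonnegative linear form in $\xi$.

Call a cell $Q$ *heavy* if $\mathbb P(Q)\ge e^{-b}$. For a heavy cell, put $m_Q(w)=\mathbb E[\operatorname{gap}(w)\mid Q]$. Say that $\xi\in Q$ *settles* in $Q$ if

$$\operatorname{gap}(w)\ge\frac{\xi_0}{192\,b^{3/2}}\,m_Q(w)\qquad\text{for all }w.\tag{8}$$

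If $Q$ is heavy and has depth less than $q$, split its unsettled points into children according to the first $w$ violating (8). The tree has at most $2|\mathcal W|^q$ cells. Each is the intersection of $\{\xi_0\ge\sqrt b\}$ with finitely many homogeneous linear inequalities, strict or weak.

**Step 2: At least half of a heavy cell settles.** Let $z=\mathbb E[\xi\mid Q]$. Since $\mathcal N(Q)\ge e^{-2b}$, Jensen's inequality gives

$$e^{\|z\|^2}\le\mathbb E[e^{\langle z,\xi\rangle}\mid Q]\le e^{2b+\|z\|^2/2}.$$

Hence $\|z\|^2\le4b$.

Every linear form that is nonnegative on $Q$ is nonnegative at $z$. Thus $Q+tz\subseteq Q$ for $t\ge0$, and $\operatorname{gap}\ge tm_Q$ on $Q+tz$. Take $t=1/(24b)$. A change of variables and Jensen's inequality give

$$\frac{\mathcal N(Q+tz)}{\mathcal N(Q)}=\mathbb E\big[e^{-t\langle z,\xi\rangle-t^2\|z\|^2/2}\mid Q\big]\ge e^{-6tb}\ge\frac34.$$

Also $z_0\le2\sqrt b$, so Markov's inequality gives $\mathbb P(\xi_0\le8\sqrt b\mid Q)\ge3/4$. These two events together imply (8).

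The probability of remaining unsettled through $q$ heavy cells is therefore at most $2^{-q}\le\delta/16$. The probability of entering a cell that is not heavy is at most $2|\mathcal W|^qe^{-b}\le\delta/16$.

**Step 3: The dictionary.** Let $\mathcal D$ consist of $\mathcal W$ and the sets

$$A_{Q,j}=\{w:m_Q(w)\le960b\epsilon_j\},\qquad Q\text{ heavy},\quad0\le j<T.$$

Each contains the maximizer associated with $Q$, and $|\mathcal D|\le3T|\mathcal W|^q$. If $\xi$ settles in $Q$, then $m_Q\le192b\operatorname{gap}$. In that case $A_{Q,j}$ contains $\{\operatorname{gap}\le5\epsilon_j\}$.

Given $Q$, the variable $X=\lambda_{A_{Q,j}}[\operatorname{gap}]$ is nonnegative and linear in $\xi$, with mean at most $960b\epsilon_j$. The cell is convex, so Prékopa's theorem makes the survival function of $X$ log-concave. This function equals one at zero and is at most $1/2$ at $1920b\epsilon_j$. Consequently,

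$$\mathbb P(X\ge1920bs\epsilon_j\mid Q)\le2^{-s}\qquad(s\ge1).$$

Take $s=\log_2(16qT/\delta)\lesssim\ell$. Cells at one depth are disjoint, so $\sum_Q\mathbb P(Q)\le q$. The probability of a violation for some $j$ and some heavy cell containing $\xi$ is at most $qT2^{-s}=\delta/16$. Since $bs\lesssim\beta\ell^2$, claim 3 fails with probability at most $3\delta/16$.

**Step 4: Gaussian bounds.** By Lemma 3, we have $|u(x)-\Pi_Au(x)|\le\sqrt{2b\tau D}$ for all $A\in\mathcal D$ and $x\in A$, except with probability $2|\mathcal D||\mathcal W|e^{-b}\le\delta/8$. Moreover,

$$\sqrt{2b\tau D}\le S\sqrt{18\beta\ell\Gamma/T}\le\epsilon_*/2,$$

because $\beta\ell^5\ge72$. This proves claim 2. Claim 1 fails with probability at most $2|\mathcal W|e^{-\beta}\le\delta/4$. The failure probabilities sum to less than $3\delta/4$. ∎

### Proof of Lemma 5

**Admissible accuracies.** We have $L\ge1$, and minimality gives

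$$\rho_L>\frac{\epsilon}{16\sqrt D}\ge\max\{\rho_{\min},S/\sqrt T\},$$

using $\beta\ell^3\ge16\sqrt3$. Thus every requested probe exists. The same inequality gives $n_i\le1024LD\rho_i^2/\epsilon^2$. Since $\epsilon_*\le H/2$, we have $H^2\le T$. Hence $2^L=h/\rho_L\le T$ and $L\lesssim\ell$.

**Error.** First consider a plan drawn without rejection. Let $v(w)$ be the mean of the probe at accuracy $\rho_L$. The sum (3) telescopes in expectation to $\Pi_Av(x)$. By Cauchy–Schwarz and Lemma 3,

$$|\mathbb EZ(x)-\Pi_Au(x)|\le\sqrt D\,\rho_L\le\epsilon/8.$$

Given $w_{i,s}$, the difference $Y_{i,s}-Y'_{i,s}$ has second moment at most $(\rho_i+\rho_{i-1})^2=9\rho_i^2$. Therefore

$$\operatorname{Var}Z(x)\le\sum_{i=1}^L\frac{9D\rho_i^2}{n_i}\le\frac{9\epsilon^2}{512}.$$

Chebyshev's inequality gives $\Pr(|Z(x)-\Pi_Au(x)|>\epsilon/2)\le1/8$.

By Markov's inequality, a plan is accepted with probability at least $1/2$. Conditional on acceptance, the error probability is thus at most $1/4$. By Hoeffding's inequality, the median of at least $8\beta$ copies fails with probability at most $e^{-\beta}$. A union bound over $x$ gives $\delta/(4T)$.

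**Regret.** Executing a plan incurs regret at most its price. An accepted price is at most

$$4\lambda_A[U]\sum_in_i\operatorname{cost}(\rho_i)\lesssim\lambda_A[U]\,\frac{L\Gamma\ell^2}{\epsilon^2}\sum_{i=1}^L(\rho_i^2+S^2).$$

The last sum is at most $h^2+LS^2$, and there are $O(\beta)$ plans. ∎

### Proof of Lemma 6

Condition on an environment for which the conclusions of Lemma 4 hold. If $\epsilon_*>H/2$, the regret is at most $2HT\le4T\epsilon_*$. Otherwise the last phase $J$ satisfies $\epsilon_*\le\epsilon_J<2\epsilon_*$ and $2^J\le\sqrt T$. Gaps are nonnegative, so it suffices to bound the regret of all $J$ phases run to completion, followed by $T$ further rounds.

**Invariants.** We claim that, after phase $j$, the set $\mathcal A_j$ contains a maximizer and

$$\|\hat u-u\|_\infty\le\max\{1,\epsilon_j\},\qquad\operatorname{gap}\le U\le5\epsilon_j+10\operatorname{gap}.\tag{9}$$

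This holds for $j=0$. Suppose it holds for $j-1$. Lemma 5 and claim 2 of Lemma 4 show that the new estimate has error at most $\epsilon_j$ on $A$, except with probability $\delta/(4T)$. Either $A=\mathcal W$ or the previous error was at most one. This proves the first inequality.

The maximizer survives the elimination rule, and every survivor has gap at most $5\epsilon_j$. A workflow eliminated in phase $j$ has gap greater than $\epsilon_j$. Its bound remains $U=10\epsilon_j\le10\operatorname{gap}$ from then on. This proves (9) for all phases, with total failure probability at most $\delta/4$.

**Cost of the designs.** Consider the function $U$ at the start of phase $j$. If $\epsilon_{j-1}\le1$, claim 3 of Lemma 4 provides a dictionary set containing $\mathcal A_{j-1}$. By (9), the minimizing set has

$$\lambda_A[U]\lesssim\beta\ell^2\epsilon_j.$$

In these phases $h=1\le S$. If $\epsilon_{j-1}>1$, then $h=2\epsilon_j$ and $\lambda_A[U]\le5H\lesssim\beta\ell^2\epsilon_j$.

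**Summation.** Lemma 5 bounds the regret of the phases by a constant times

$$J\beta\ell^3\Gamma H+\sum_{j\le J}\frac{\beta^2\ell^6S^2\Gamma}{\epsilon_j}.$$

By definition, $\beta^2\ell^6S^2\Gamma\le T\epsilon_*^2$. The sum is therefore at most $2T\epsilon_*$. Since $J\lesssim\ell$, the first term is at most a constant times $T\epsilon_*^2H/\beta\le T\epsilon_*$. The remaining rounds contribute at most $5T\epsilon_J\le10T\epsilon_*$. ∎

### Proof of Lemma 7

Let $\bar\Phi$ be the standard normal tail function, and set

$$v=\sqrt{2\log(8T)},\qquad n=\big\lceil4/\bar\Phi(\sqrt2v+2)\big\rceil,\qquad\kappa=2\sqrt{(\log n)/d}.$$

Then $\log n\asymp\log T$, and the assumption on $d$ ensures $\kappa\le1/2$.

There are $n$ unit vectors $x_w\in\mathbb R^d$ with $|\langle x_w,x_{w'}\rangle|\le\kappa$ for $w\ne w'$. Indeed, each pair of random normalized sign vectors violates this with probability at most $2/n^2$.

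Let $\theta$ be standard Gaussian and put $s=\eta/(2v\kappa)\le1$. Define

$$u(w)=s\langle x_w,\theta\rangle,\qquad\theta'=\theta-vx_{w^\star},\qquad\tilde u(w)=s\langle x_w,\theta'\rangle-sv\kappa.$$

For $w\ne w^\star$, we have $u(w)-\tilde u(w)=sv(\langle x_w,x_{w^\star}\rangle+\kappa)\in[0,\eta]$. This is claim 1.

**The maximum is large.** Put $m=\max_w\langle x_w,\theta\rangle$. Compare with $(Z_0+Z_w)/\sqrt2$, where the $Z$'s are independent standard Gaussians. Slepian's inequality gives

$$\Pr(m<v)\le\Pr(Z_0<-2)+\Pr\big(\max_wZ_w<\sqrt2v+2\big)\le\bar\Phi(2)+e^{-4}\le\tfrac1{16}.$$

**The maximum is isolated.** Let $t=1/(16\sqrt{2\log(2n)})$. Let $F$ be the event that $m\ge v$ and every $w\ne w^\star$ has gap at least $st/2$.

The map $\theta\mapsto\theta+tx_{w^\star}$ translates each cell $\{w^\star=w\}$ into itself. It is therefore injective, and it sends $\{m\ge v\}$ into $F$. Changing variables on each cell gives

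$$\Pr(F)\ge\mathbb E\big[e^{-tm-t^2/2}\mathbf 1_{m\ge v}\big]\ge\tfrac{15}{16}-t\,\mathbb E\max_w|\langle x_w,\theta\rangle|-\tfrac{t^2}2\ge\tfrac34.$$

Here we used $\mathbb E\max_w|\langle x_w,\theta\rangle|\le\sqrt{2\log(2n)}$. Also, $st/2\ge c\eta\sqrt d/\log^{3/2}T$.

**The maximizer is hidden.** Let $\varphi$ be the Gaussian density. On $\{w^\star=w,\ m\ge v\}$, the sub-probability density of $\theta'$ is

$$\varphi(\theta'+vx_w)=\varphi(\theta')e^{-vm+v^2/2}\le\frac{\varphi(\theta')}{8T}.$$

The set $\mathcal X$ depends on $\theta$ only through $\theta'$. Hence

$$\Pr(F,\ w^\star\in\mathcal X)\le\frac1{8T}\int\varphi(\theta')\sum_w\Pr(w\in\mathcal X\mid\theta')\,d\theta'\le\frac18.$$

Subtracting from $\Pr(F)$ proves claim 2. ∎

### Proof of Theorem 1

Lemmas 1 and 6 give the first bound. For the second, sum the inequality

$$\max f-f(w_t)\le\max g_M-g_M(w_t)+\Delta_M.\qquad∎$$

### Proof of Theorem 2

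Lemmas 2 and 6 give (5). For the PPO rate, put $y=\Delta_M\sqrt T/(\beta\ell^3B)$ and $a=\min\{T,\lceil y\rceil\}$. Then

$$S_a\le1+B+\Delta_M+B\sqrt y,\qquad T\Delta_{aM}\le\Delta_M\sqrt T+T\Delta_M/\sqrt y.$$

Both $\beta\ell^3B\sqrt{yT}$ and $T\Delta_M/\sqrt y$ equal $\sqrt{\beta\ell^3B\Delta_M}\,T^{3/4}$. Substituting into (5) gives (6). ∎

### Proof of Theorem 3

**Common reduction.** Take $u$ and $\tilde u$ from Lemma 7. In each part we define a true environment and a *decoy* whose feedback depends only on $\tilde u$. The *hybrid* agrees with the decoy at $w^\star$ and with the true environment elsewhere.

Given $\theta$, the probability of never selecting $w^\star$ is the same in the true and hybrid environments. Suppose the hybrid and decoy transcripts are within total variation distance $1/8$. Apply Lemma 7 to the workflows selected under the decoy. In the true environment we obtain, with probability at least $5/8-1/8$,

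$$\operatorname{Reg}_T(u)\ge cT\eta\sqrt d/\log^{3/2}T.\tag{10}$$

**Part (a).** Let $a$ be the first index with $\Delta_{aM}\le V\sqrt{a/(KT)}$, and put

$$\eta=\min\Big\{d^{-1/2},\ \tfrac14V\sqrt{a/(KT)}\Big\}.$$

Then $\eta\ge\min\{d^{-1/2},\varrho_T/8\}$. By minimality of $a$ and monotonicity, $\eta\le\Delta_{iM}$ for all $i<a$.

Set $f=u$. Every checkpoint at $w^\star$ has value $f(w^\star)$. Each run on another workflow independently marks a uniform index in $\{1,\dots,aM\}$. The marked checkpoint, if reached, has value $f(w)$. All others have value $\tilde u(w)$. Every training or evaluation episode returns its checkpoint's value plus independent $\mathcal N(0,V^2)$ noise.

The shortfall is at most $\eta$ for runs shorter than $aM$ and is zero otherwise. Thus (4) holds.

In the decoy, every checkpoint has value $\tilde u(w)$. Fix $\theta$ and the marks. By the chain rule, the Kullback–Leibler divergence $\mathrm{KL}(\text{decoy}\,\|\,\text{hybrid})$ is at most $\eta^2/(2V^2)$ times the expected number of episodes on marked checkpoints under the decoy. The decoy transcript is independent of the marks and has at most $TMK$ episodes. Averaging over the marks and using convexity gives

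$$\mathrm{KL}\le\frac{TMK}{aM}\cdot\frac{\eta^2}{2V^2}\le\frac1{32}.$$

Pinsker's inequality bounds the total variation distance by $1/8$. Now (10) proves (a).

**Part (b).** Put $\sigma=V/(2\sqrt K)$ and $z=\sigma\sqrt{2\log(8MT)}$. Let $\Xi$ be the maximum of $M$ independent averages, each of $K$ uniform signs $\pm V/2$. Hoeffding's inequality and integration give

$$\Pr(\Xi>z)\le\frac1{8T},\qquad\mathbb E(\Xi-z)_+\le\frac\sigma{16}.$$

Let $X$ be the difference of the first two averages. Since $\mathbb EX^4\le3(\mathbb EX^2)^2$, Hölder's inequality gives $\mathbb E|X|\ge\sqrt{\mathbb EX^2/3}$. Thus $\mathbb E\Xi\ge\mathbb E|X|/2\ge\sigma/\sqrt6$, and

$$\chi:=\mathbb E\min(\Xi,z)\ge\sigma/3.$$

Take $\eta=\min\{d^{-1/2},\sigma/3\}$. At $w^\star$, all returns equal $u(w^\star)$. A run on any other workflow has one of two types.

- With probability $(u(w)-\tilde u(w))/\chi$, it draws a copy of $\Xi$. All its checkpoints then have value $\tilde u(w)+\min(\Xi,z)$ and noiseless returns.
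- Otherwise, all its checkpoints have value $\tilde u(w)$ and independent episode errors $\pm V/2$.

This gives $g_M=u$. The best checkpoint value lies in an interval of length $V$, so the training randomness is $(V/2)$-sub-Gaussian. No checkpoint exceeds $f:=u+z$.

The decoy uses only runs of the second type, so its score has the law of $\tilde u(w)+\Xi$. The score of a run of the first type can be coupled to agree with this unless $\Xi>z$. Over $T$ rounds, the total variation distance is at most $1/8$. Now (10) proves (b).

Finally, for the parameters in Section 6, the scale in Lemma 7 is $s=O(1/\log T)$. With probability tending to one, $\|u\|_\infty$ and $\|\tilde u\|_\infty$ are $O(\log^{-1/2}T)$. Every return then lies in $[-1,1]$ for large $T$. ∎
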